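\documentclass[english,final]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,dsfont,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\pe}{P_{\mathrm{e}}}
\newcommand{\dpos}{d_{\mathrm{pos}}}
\newcommand{\dneg}{d_{\mathrm{neg}}}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\rep}{\mathrm{rep}}

\begin{document}

\title{Separate Decoding of Items Is Computationally Optimal for Bernoulli Group Testing at Low Sparsity, Assuming a Planted CSP Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
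In group testing with $p$ items and a Bernoulli test matrix, decoding each item separately requires about $(\log p)/I_1$ tests at low sparsity, where $I_1$ is the single-item mutual information. In the noiseless case, this exceeds the information-theoretic limit by a factor of at least $1/\log 2$. We give an average-case reduction showing that no efficient decoder does better, under a hardness assumption. The assumption is that a random planted constraint satisfaction problem (CSP) is hard for polynomial-size circuits when each constraint is a polynomially long random list of allowed assignments. It involves no noise model and no sharp constant. We formulate it here and prove a low-degree lower bound in its support, but we do not derive it from planted clique. Under this assumption, for any fixed noise model with $I_1=\Theta(1/k)$ and $k=\Theta(p^\theta)$ defectives with $\theta$ small, no polynomial-size decoder finds even one defective from $(1-C_0\sqrt\theta)(\log p)/I_1$ tests, where $C_0$ does not depend on $\theta$. Separate decoding finds all of them from $(1+C_0\sqrt\theta)(\log p)/I_1$ tests, so the computational threshold is determined as $\theta\to0$.
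\end{abstract}

\section{Introduction}\label{sec:intro}

In group testing, one seeks a set of $k$ defective items among $p$ by testing pools of items \cite{AJS19}. The simplest design is the Bernoulli design, which places each item in each test independently. When $k$ is a small power of $p$, all known efficient decoders for this design need a constant factor more tests than exhaustive search does.

The best known efficient method in this regime is also one of the oldest. It decides the status of each item from that item's column of the test matrix and the outcomes \cite{MM80}. Scarlett and Cevher \cite{SC18} showed that this method attains a fraction $\log 2$ of the optimal rate in the noiseless and symmetric noise models, and they gave a matching converse for decoders of the same form. Their converse says nothing about algorithms that use several columns at once, such as linear programming, message passing, or local search. Later work has ruled out particular families of such algorithms (see Section \ref{sec:related}).

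In this paper we treat all efficient decoders and general noise models together. We prove that a decoder that improves on separate decoding by a constant factor at low sparsity, for any one noise model, can be used to solve a planted constraint satisfaction problem that appears to be intractable.

\subsection{Problem Setup}\label{sec:setup}

The defective set $S$ is uniform over the $k$-subsets of $\{1,\dotsc,p\}$, where $k=\Theta(p^\theta)$ for a fixed $\theta\in(0,1)$ and $p\to\infty$. The test matrix $\Xv\in\{0,1\}^{n\times p}$ has i.i.d.~$\Ber(\nu/k)$ entries for a fixed $\nu>0$, and $\Xv_j$ is its $j$-th column. A test containing $N$ defectives has outcome $y$ with probability $W(y|N)$, independently of the other tests. The noise model $W$ has a finite output alphabet and does not depend on $p$. The vector of outcomes is $\Yv$. In the \emph{noiseless} model the outcome is $\mathds{1}\{N\ge1\}$, and in the \emph{symmetric noise} model this bit is flipped with probability $\rho\in(0,\frac12)$.

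For $N\sim\Poi(\nu)$, define
\begin{equation}
w_0(y)=\EE[W(y|N)],\qquad w_1(y)=\EE[W(y|N+1)].
\end{equation}
Outcomes with $w_0(y)=0$ never occur, and we remove them from the alphabet. We assume throughout that $w_1\ne w_0$, so that adding a defective item to a test changes the distribution of its outcome.

A decoder maps $(\Xv,\Yv)$ to a set $\hat S$. We call it \emph{efficient} if it is computed by circuits of size polynomial in $p$. This includes every randomized polynomial-time algorithm. As in \cite{SC18}, we write $\pe=\PP[\hat S\ne S]$, and $\pe(\dpos,\dneg)$ is the probability of more than $\dpos$ false positives or more than $\dneg$ false negatives. Logarithms are natural.

\subsection{Separate Decoding of Items}

Let $X_1$ indicate whether a given defective item is in a test with outcome $Y$. Define
\begin{equation}
\imath_1(x,y)=\log\frac{P_{Y|X_1}(y|x)}{P_Y(y)},\qquad I_1=\EE[\imath_1(X_1,Y)],
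\end{equation}
and let $\imath_1^n(\Xv_j,\Yv)$ be the sum of $\imath_1$ over the $n$ tests. The separate decoder of \cite{MM80} declares item $j$ defective when $\imath_1^n(\Xv_j,\Yv)$ exceeds a threshold $\gamma$. We show in the appendix that
\begin{equation}
kI_1\to c_1:=\nu D(w_1\|w_0)>0, \label{eq:c1}
\end{equation}
where $D$ is the KL divergence.

\subsection{The Hardness Assumption}\label{sec:assump}

Fix $\alpha\in(\frac12,1)$. An instance of the \emph{planted list CSP} with $M$ variables, alphabet size $F$, $K$ constraints, and list size $Q$ is generated as follows.
\begin{enumerate}
\item Draw a secret $\sigma$ uniformly from $\ZZ_F^M$.
\item For each $j=1,\dotsc,K$, draw a \emph{scope} $A_j$ by including each variable independently with probability $M^{-\alpha}$.
\item For each $j$, draw a list of $Q$ independent uniform strings in $\ZZ_F^{A_j}$, and overwrite a uniformly chosen entry with $\sigma_{A_j}$.
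\end{enumerate}
We call the overwritten entry \emph{planted} and the other entries \emph{decoys}. The task is to find $\sigma$ from the scopes and the lists.

\begin{assump}\label{as:main}
There exists $\alpha\in(\frac12,1)$ with the following property. For every integer $a\ge2$ there is an integer $c$ such that, with $F=K=M^a$ and $Q=M^c$, every polynomial-size family of circuits finds $\sigma$ with probability less than $\frac12$ for all large $M$.
\end{assump}

The assumption leaves a great deal of slack. The scope size $M^{1-\alpha}$ may be an arbitrarily small power of $M$, and the list size may be an arbitrarily large one. Two given scopes rarely intersect, so a small group of constraints has many consistent choices of decoys. We make this precise in Section \ref{sec:evidence}.

This formulation is ours, but problems of this kind are familiar. Each list can be read as the preimage of one output of a random local function, as in Goldreich's candidate one-way function \cite{Gol00}, here with large alphabets and long outputs. The problem is also a planted CSP \cite{FPV18} with random predicates, and a partite relative of the planted dense subhypergraph problems in \cite{ABW10,CDM17}. We do not know how to deduce Assumption \ref{as:main} from the conjectures in those papers or from the planted clique conjecture.

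\subsection{Related Work}\label{sec:related}

{\bf Information-theoretic limits and designed matrices.} For $\nu=\log2$ and small $\theta$, exact recovery is possible with $(1+o(1))\frac{k\log(p/k)}{\log2-H_2(\rho)}$ tests, where $H_2$ is the binary entropy and $\rho=0$ in the noiseless case \cite{SC16}. In the noiseless case, a spatially coupled matrix allows this limit to be reached efficiently \cite{CGHL21}. The hardness studied here is therefore a property of the Bernoulli design, and we make no claim about other designs.

{\bf Restricted classes of algorithms.} Iliopoulos and Zadik \cite{IZ21} asked whether the gap for the noiseless Bernoulli design is real, and found evidence that local search might close it. Lovig and Zadik \cite{LZ24} later proved lower bounds for a class of local Markov chains. The closest result to ours is that of Coja-Oghlan \emph{et al.}~\cite{CGHWZ22}. They determined the threshold for low-degree polynomials in a detection version of the noiseless problem, and it approaches the separate decoding threshold as $\theta\to0$. These lower bounds are unconditional, but each concerns one class of algorithms and the noiseless model.

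{\bf Average-case reductions.} Reductions have established conditional hardness for many inference problems \cite{BR13,BBH18,BB20}, mostly where the gap is polynomial. We are not aware of one that addresses the gap in Bernoulli group testing. One difficulty is that the gap is only a constant factor. Another is that, given the outcomes, the defective columns are \emph{negatively} correlated: once one of them explains a positive test, the others need not. Brennan and Bresler \cite{BB20} point out that negatively correlated planted structure behaves very differently from the usual kind. Reductions to sparse regression \cite{KKMR24,BDT24} take the hardness of such a structure as their starting point.

\subsection{Contributions}\label{sec:contributions}

Our main result is the following.

\begin{thm}\label{thm:main}
{\em (Computational threshold at low sparsity)}
Fix $\nu>0$ and a noise model with $w_1\ne w_0$, and suppose that Assumption \ref{as:main} holds. There is a constant $C_0$ such that the following statements hold for every $\theta\in(0,C_0^{-2})$.

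(i) If
\begin{equation}
n\le\big(1-C_0\sqrt\theta\big)\frac{\log p}{I_1}, \label{eq:conv}
\end{equation}
then every efficient decoder with $|\hat S|\le k^2$ satisfies $\PP[\hat S\cap S\ne\emptyset]\to0$. Consequently, every efficient decoder has $\pe\to1$, and also $\pe(\dpos,\dneg)\to1$ for all $\dpos\le k^2-k$ and $\dneg<k$.

(ii) If $n\ge(1+C_0\sqrt\theta)\frac{\log p}{I_1}$, then separate decoding of items with $\gamma=(1+\theta)\log p$ achieves $\pe\to0$.
\end{thm}

Part (ii) does not use the assumption and is essentially contained in \cite{SC18}. We include it to show that the two bounds meet. Part (i) is new, and its proof has three ingredients.
\begin{itemize}
\item Below the separate decoding threshold, polynomially many non-defective columns look individually like defective ones. We show that a whole new set of $k$ columns explaining the outcomes can be hidden among them. An efficient decoder then cannot tell the true defective set from $k^3$ such impostors.
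\item To produce the negative correlations, we give each new item a set of \emph{candidate tests}, and attach a CSP variable to each test. The value of the variable tells the candidates which of them should join the test. The planted entries agree on this value, so they take complementary roles.
\item The candidate sets leave clusters of similar columns in the matrix. A second use of the assumption hides these clusters. This time, the secret is the list of candidate tests.
\end{itemize}
Section \ref{sec:hiding} carries out the last two steps, and Section \ref{sec:converse} proves Theorem \ref{thm:main} and applies it to specific models. Section \ref{sec:evidence} gives unconditional evidence for Assumption \ref{as:main}.

\section{Hiding a Defective Set}\label{sec:hiding}

\subsection{Additional Notation}

In this section, $\theta$ is fixed and $n=\Theta(k\log k)$. A quantity is \emph{negligible} if it is $k^{-\omega(1)}$. Circuits have size polynomial in $k$, and may be randomized. We ignore the exponentially small errors caused by computing with polynomially many bits.

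The \emph{advantage} of a circuit in distinguishing $U$ from $V$ is the absolute difference of its acceptance probabilities. We write $U\approx_bV$ if, for every polynomial size bound and all large $k$, no circuit of that size has advantage greater than $k^{-b}$. Such statements are meant uniformly in any fixed parameters, which may be built into the circuit.

Fix any sequence of outcomes $\yv=(y_1,\dotsc,y_n)$, and let
\begin{equation}
\pi_i=\PP[X_1=1\,|\,Y=y_i],\qquad \ell_i=-\log(1-\pi_i).
\end{equation}
By Bayes' rule and the Poisson limit of the binomial distribution,
\begin{equation}
\pi_i=(1+o(1))\,\frac{\nu}{k}\cdot\frac{w_1(y_i)}{w_0(y_i)}, \label{eq:pi}
\end{equation}
and the same holds for $\ell_i$. If $w_1(y_i)=0$, then $\pi_i=0$ exactly. Let $\lmax=\Theta(1/k)$ be the largest value that $\ell_i$ can take over the outcome alphabet.

Given $\Yv=\yv$, a single defective column has distribution
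\begin{equation}
\mu=\textstyle\bigotimes_{i=1}^n\Ber(\pi_i).
\end{equation}
A \emph{block} is a matrix $B\in\{0,1\}^{n\times k}$ with the joint distribution of the $k$ defective columns given $\Yv=\yv$. Its rows are independent, and the entries of each row are exchangeable. A block can be sampled efficiently by rejection, one row at a time. We write $B_j$ for its $j$-th column and $[B]$ for the multiset of its columns.

For a finite measure $\xi$, let $\Pi(\xi)$ denote a Poisson process with intensity $\xi$, regarded as a multiset. Thus $\Pi(\Lambda\mu)$ consists of a $\Poi(\Lambda)$ number of independent samples from $\mu$. The symbol $+$ denotes union of multisets, and processes in the same expression are independent given their intensities.

The goal of this section is the following.

\begin{thm}\label{thm:hide}
{\em (A block can be hidden)}
Under Assumption \ref{as:main}, there is an integer $a_0\ge4$, depending only on the constants in that assumption, such that for every $\yv$,
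\begin{equation}
\Pi(k^{a_0}\mu)+[B]\;\approx_4\;\Pi(k^{a_0}\mu).
\end{equation}
\end{thm}

It is essential that $a_0$ does not depend on $\theta$. The same will be true of every exponent chosen in this section. The value of $\theta$ affects only the constant in $n=\Theta(k\log k)$, and hence how large $k$ must be.

\subsection{Two Auxiliary Results}

The first lemma is a Poisson form of rejection sampling, a standard tool in average-case reductions \cite{BBH18}.

\begin{lem}\label{lem:complete}
{\em (Completing a list)}
Let $P$ and $P'$ be distributions on a countable set, and let $\Lambda,\Lambda'>0$. Adding an independent copy of $\Pi((\Lambda P-\Lambda'P')^+)$ to $\Pi(\Lambda'P')$ gives a multiset whose total variation distance from $\Pi(\Lambda P)$ is at most
\begin{equation}
\Lambda'\,P'\big(\{x:\Lambda'P'(x)>\Lambda P(x)\}\big)\le\frac{\Lambda'^2}{\Lambda}\sum_x\frac{P'(x)^2}{P(x)}. \label{eq:complete}
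\end{equation}
\end{lem}
\begin{proof}
The union has the distribution of $\Pi(\Lambda P)+\Pi((\Lambda'P'-\Lambda P)^+)$. The second process is non-empty with probability at most its total intensity, which is at most the left-hand side of \eqref{eq:complete}. The inequality in \eqref{eq:complete} is Markov's inequality.
\end{proof}

We call this operation \emph{completing} the list to $\Pi(\Lambda P)$. The new points are obtained by thinning a fresh sample of $\Pi(\Lambda P)$, which is efficient in all of our applications. They do not depend on the input list, so any extra points in that list are simply carried along.

The second lemma converts Assumption \ref{as:main} into a statement about distinguishing. In the \emph{null problem} with parameters $(M,F,K,\Lambda)$, there are $M-1$ variables and $K$ scopes, drawn with inclusion probability $M^{-\alpha}$. Each list consists of a $\Poi(\Lambda)$ number of decoys. In the \emph{planted problem}, a uniform secret $\sigma$ is drawn and $\sigma_{A_j}$ is added to the $j$-th list. The proof uses two standard devices, namely, guessing one symbol of the secret and re-randomizing the secret by a shift \cite{Reg09}.

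\begin{lem}\label{lem:decision}
{\em (From search to decision)}
Under Assumption \ref{as:main}, for all positive integers $a$ and $b$ there is an integer $c$ with the following property. For $F,K\le M^a$ and $\Lambda=M^c$, polynomial-size circuits have advantage at most $M^{-b}$ in distinguishing the planted and null problems, for all large $M$.
\end{lem}
\begin{proof}
Let $a'=a+2b+2$, and let $c'$ be the exponent that the assumption provides for $a'$. Set $F'=M^{a'}$, $Q=M^{c'}$, and $c=2(a+c'+b+1)$. Suppose that a circuit $\mathcal D$ has advantage greater than $M^{-b}$. Given an instance of the planted list CSP with these larger parameters, we test a guess $\sigma_t=g$ as follows.
\begin{enumerate}
\item Select $M^{2b+1}$ disjoint groups of $K$ constraints whose scopes contain $t$. On average $M^{a'-\alpha}$ scopes contain $t$, so there are enough except with exponentially small probability.
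\item Delete every entry whose $t$-th symbol is not $g$, and then remove the variable $t$.
\item For each group, draw a fresh uniform vector in $\ZZ_{F'}^{M-1}$, and add its restriction to every entry.
\item Delete every entry containing a symbol outside $\{0,\dotsc,F\lfloor F'/F\rfloor-1\}$, and reduce the remaining symbols modulo $F$.
\item Add a $\Poi(\Lambda)$ number of fresh decoys to each list.
\end{enumerate}
Given $\sigma$ and the selection in step 1, the resulting groups are i.i.d. The surviving decoys are independent and uniform, and each list has at most $Q$ of them. Shifting a $\Poi(\Lambda)$ variable by one changes its distribution by at most $\Lambda^{-1/2}$ in total variation. Hence, the decoys of a group are within distance $KQ\Lambda^{-1/2}\le M^{-b-1}$ of those in the null problem.

If the guess is wrong, step 2 deletes all planted entries. If it is right, they survive step 2, and step 3 makes the secret uniform. The shifted secret lies in the range allowed by step 4 except with probability $MF/F'\le M^{-b-1}$, and it is then uniform modulo $F$. Each group is therefore within distance $2M^{-b-1}$ of the planted problem if the guess is right, and of the null problem otherwise.

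Run $\mathcal D$ on every group. By Hoeffding's inequality, the fraction accepted is within $M^{-b}/4$ of its mean except with probability $2e^{-M/8}$. Comparing it with the midpoint of the two acceptance probabilities of $\mathcal D$ decides the guess. Trying all $MF'$ pairs $(t,g)$ recovers $\sigma$ with probability $1-o(1)$. By Assumption \ref{as:main}, this can happen for only finitely many $M$.
\end{proof}

\subsection{Hiding a Block Among Its Candidates}

Fix $\kappa\in(1,1/\alpha)$, and define
\begin{equation}
\epsilon=\frac{1-\kappa\alpha}{2}\in\Big(0,\frac14\Big),\qquad f=k^\epsilon,\qquad\phi=\frac fk.
\end{equation}
Let $R$ be an $n\times k$ matrix of i.i.d.~$\Poi(\phi)$ entries, independent of the block $B$, and set
\begin{equation}
C=B+R.
\end{equation}
Item $j$ is a \emph{candidate} for test $i$ if $C_{ij}\ge1$, so each test has about $f$ candidates. For a vector $v$ of $n$ non-negative integers, define
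\begin{equation}
\mu_v=\textstyle\bigotimes_{i=1}^n\Ber\big(1-(1-\ell_i/\phi)^{v_i}\big). \label{eq:muv}
\end{equation}
The entrywise OR of independent samples from $\mu_v$ and $\mu_{v'}$ has distribution $\mu_{v+v'}$.

\begin{lem}\label{lem:block}
{\em (Known candidate sets)}
Under Assumption \ref{as:main}, for every $b$ there is an integer $a_1$ such that
\begin{multline}
\Big(C,\big(\Pi(k^{a_1}\mu_{C_j})+\{B_j\}\big)_{j=1}^k\Big)\\ \approx_b\Big(C,\big(\Pi(k^{a_1}\mu_{C_j})\big)_{j=1}^k\Big). \label{eq:block}
\end{multline}
\end{lem}
\begin{proof}
Call $C$ \emph{typical} if its entries are at most $\log k$, its row sums lie in $(1\pm f^{-1/3})f$, and its column sums are at most $2n\phi$. The probability of each outcome is bounded away from zero, so conditioning on $y_i$ increases the probability of any event about row $i$ by at most a constant factor. The entries of each column are independent. Chernoff bounds therefore show that $C$ is typical except with negligible probability.

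{\bf Conditional marginals.} Let $u_{ij}=1-(1-\ell_i/\phi)^{C_{ij}}$. We claim that, uniformly over typical $C$,
\begin{equation}
\PP[B_{ij}=1\,|\,C]=(1+o(1))\,u_{ij}. \label{eq:marg}
\end{equation}
Consider row $i$ before conditioning on its outcome, when its entries are i.i.d.~$\Ber(\nu/k)$. Given row $i$ of $C$, these entries are independent, and the odds of a one in position $j$ are
\begin{equation}
\frac{\nu/k}{1-\nu/k}\cdot\frac{C_{ij}}{\phi}.
\end{equation}
The corresponding probabilities are $s_j=(1+o(1))\nu C_{ij}/f$. They satisfy $\sum_js_j\to\nu$ and $\max_js_j\to0$. Let $N$ be the sum of the entries, and $N'$ the sum excluding entry $j$. By Le Cam's inequality, both are within total variation distance $o(1)$ of $\Poi(\nu)$. Conditioning on the outcome now gives
\begin{align}
\PP[B_{ij}=1\,|\,C]&=s_j\,\frac{\EE[W(y_i|N'+1)]}{\EE[W(y_i|N)]}\nonumber\\
&=(1+o(1))\,\frac{\nu C_{ij}}{f}\cdot\frac{w_1(y_i)}{w_0(y_i)},
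\end{align}
where both sides vanish if $w_1(y_i)=0$. By \eqref{eq:pi}, this proves \eqref{eq:marg}. The same description lets us sample row $i$ of $B$ given $C$: draw the independent entries and accept with probability $W(y_i|N)$. The acceptance rate is bounded away from zero.

{\bf The reduction.} Let $M=\lceil k^\kappa\rceil$ and $F=K=k$. Choose $\Lambda=k^{O(1)}$ by Lemma \ref{lem:decision} so that the advantage is at most $k^{-b-1}$. Given an instance of the planted or null problem, identify the first $n\le M-1$ variables with the tests, and proceed as follows.
\begin{enumerate}
\item For each test $i$, let $V_i=\{j:i\in A_j\}$. Draw a row from the distribution of row $i$ of $C$, and move its non-zero entries to uniformly random distinct positions in $V_i$. Use the result as row $i$ of $C$.
\item For each test $i$, draw a table of $F$ independent samples $T_i(0),\dotsc,T_i(F-1)\in\{0,1\}^k$ from the distribution of row $i$ of $B$ given $C$.
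\item Convert each entry $e$ of list $j$ into a column $x$. Let $x_i$ be the $j$-th bit of $T_i(e_i)$ if $C_{ij}\ge1$, and let $x_i=0$ otherwise.
\end{enumerate}
The size of $V_i$ is binomial with mean $kM^{-\alpha}\ge f^2/2$, whereas a typical row has at most $2f$ non-zero entries. Step 1 is thus possible, and produces a typical $C$, except with negligible probability. We abort otherwise. The sets $V_i$ are independent and invariant in distribution under permutations, so $C$ has the correct distribution up to a negligible error.

In the planted problem, the columns obtained from the planted entries form a matrix whose $i$-th row is $T_i(\sigma_i)$. Given $C$, this matrix has exactly the conditional distribution of $B$.

In both problems, given $C$, the tables, and the secret, the decoys of list $j$ become $\Pi(\Lambda\tilde\mu_j)$, independently over $j$. Here $\tilde\mu_j=\bigotimes_i\Ber(\tilde u_{ij})$, and $\tilde u_{ij}$ is the average of the $j$-th bits in the table $T_i$.

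{\bf Completion.} If $u_{ij}=0$, then $\tilde u_{ij}=0$. Otherwise $Fu_{ij}=\Omega(k/f)$. By \eqref{eq:marg} and a Chernoff bound, we then have $\tilde u_{ij}=(1+o(1))u_{ij}$ for all $(i,j)$, except with negligible probability. On this event,
\begin{align}
\sum_x\frac{\tilde\mu_j(x)^2}{\mu_{C_j}(x)}&=\prod_{i:u_{ij}>0}\bigg(1+\frac{(\tilde u_{ij}-u_{ij})^2}{u_{ij}(1-u_{ij})}\bigg)\nonumber\\
&\le\exp\Big(o(1)\sum_iu_{ij}\Big)=k^{o(1)},
\end{align}
because $u_{ij}=o(1)$ and $\sum_iu_{ij}\le2n\lmax=O(\log k)$. Complete list $j$ to $\Pi(k^{a_1}\mu_{C_j})$. By Lemma \ref{lem:complete}, the total error over all $j$ is at most $k^{1+o(1)}\Lambda^2k^{-a_1}$, which is below $k^{-b-1}$ for a suitable $a_1$.

The target distribution of the completed decoys depends on $C$, but not on the tables or the secret. The planted and null problems are therefore mapped to within $O(k^{-b-1})$ of the two sides of \eqref{eq:block}, and the lemma follows from the choice of $\Lambda$.
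\end{proof}

\subsection{Hiding the Candidate Sets}

The columns of $\Pi(k^{a_1}\mu_{C_j})$ are confined to the candidate tests of item $j$. We now show that such a cluster cannot be detected in a larger population, even when $B_j$ is known.

\begin{lem}\label{lem:cluster}
{\em (An unknown candidate set)}
Under Assumption \ref{as:main}, for all positive integers $a_1$ and $b$ there is an integer $a_0\ge4$ with the following property. Fix $z\in\{0,1\}^n$ with at most $\log^2k$ ones, and let $r$ have i.i.d.~$\Poi(\phi)$ entries. Then, with $r$ not revealed,
\begin{equation}
\Pi(k^{a_0}\mu)+\Pi(k^{a_1}\mu_{z+r})\;\approx_b\;\Pi(k^{a_0}\mu). \label{eq:cluster}
\end{equation}
\end{lem}
\begin{proof}
Let $M=\lceil f^\kappa\rceil$, $F=n$, and $K=2k^{a_1}$. Both $F$ and $K$ are bounded by a fixed power of $M$. Choose $\Lambda=k^{O(1)}$ by Lemma \ref{lem:decision} so that the advantage is at most $k^{-b-1}$. This time, we identify the \emph{symbols} with the tests.

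{\bf From entries to tuples.} Draw $m\sim\Poi(n\phi)$ and $L\sim\Poi(k^{a_1})$, and use only the first $m$ variables and the first $L$ lists. Let $\lambda=\lmax/\phi=O(1/f)$. For each entry of these lists, independently draw $h\sim\Bin(m,\lambda)$. Choose $h$ distinct variables uniformly from those in its scope, and replace the entry by the tuple of its symbols at these variables. Pool all of the tuples.

Except with negligible probability, the following all hold:
\begin{itemize}
\item $m\in(1\pm f^{-1/3})n\phi$, and in particular $f\le m\le M-1$;
\item $L\le K$, and every $h$ is at most $\log^2k$;
\item every scope contains at least $\log^2k$ of the first $m$ variables.
\end{itemize}
For the last two, note that $m\lambda=O(\log k)$ and $mM^{-\alpha}\ge f^{2\epsilon}/2$. The procedure can thus be carried out except with negligible probability, and we abort otherwise.

The symbols of a decoy are independent and uniform, whatever its scope. Given $m$, $L$, and the planted entries, the decoys therefore yield $\Pi(L\Lambda\tau)$ up to a negligible error. Here $\tau$ is the distribution of a uniform tuple of tests with length $\Bin(m,\lambda)$. Let $\tau_*$ be the corresponding distribution with length $\Poi(n\lmax)$. For a tuple of length $h\le\log^2k$ and large $k$,
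\begin{equation}
\frac{\tau}{\tau_*}\le\Big(\frac{m}{n\phi}\Big)^h\exp\Big(n\lmax\Big(1-\frac{m}{n\phi}\Big)+\lambda h\Big)\le2.
\end{equation}
By the first bound in Lemma \ref{lem:complete}, we can complete the decoy tuples to $\Pi(\Lambda_1\tau_*)$ with negligible error, where $\Lambda_1=2K\Lambda$.

{\bf From tuples to columns.} In every tuple, keep each occurrence of test $i$ independently with probability $\ell_i/\lmax$. Form the column with ones in the tests that are kept. A sample from $\tau_*$ yields independent bits, and bit $i$ is zero with probability $e^{-\ell_i}=1-\pi_i$. The completed decoys hence become $\Pi(\Lambda_1\mu)$.

In the planted problem, let $r_i$ be the number of variables $t\le m$ with $\sigma_t=i$. Since $m\sim\Poi(n\phi)$ and $\sigma$ is uniform, the $r_i$ are i.i.d.~$\Poi(\phi)$. There is one planted entry per list, and the scopes are independent and invariant in distribution under permutations. Up to a negligible error, each planted entry thus uses a uniform subset of $\{1,\dotsc,m\}$ of size $\Bin(m,\lambda)$. Equivalently, it uses each variable independently with probability $\lambda$.

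A variable with $\sigma_t=i$ then places a one in test $i$ with probability $\lambda\ell_i/\lmax=\ell_i/\phi$. By \eqref{eq:muv}, the planted entries become $L$ independent samples from $\mu_r$, that is, $\Pi(k^{a_1}\mu_r)$.

{\bf Adding the known tests.} Replace each column by its OR with an independent sample from $\mu_z$. The planted part becomes $\Pi(k^{a_1}\mu_{z+r})$, and the rest becomes $\Pi(\Lambda_1\mu')$ for a product distribution $\mu'=\bigotimes_i\Ber(\pi_i')$. If $z_i=0$, then $\pi_i'=\pi_i$. If $z_i=1$, then $\pi_i\le\pi_i'\le\pi_i+\ell_i/\phi$, which is $O(1/f)$ and at most $k\pi_i$.

Let $d(x)$ be the number of tests in which both $x$ and $z$ have a one. For any fixed integer $t$ and large $k$, it follows that $\mu'(x)\le k^{d(x)}\mu(x)$ and
\begin{equation}
\mu'(\{d(x)\ge t\})\le\big(O(f^{-1}\log^2k)\big)^t\le k^{-\epsilon t/2}.
\end{equation}
Choose $t$ with $\Lambda_1k^{-\epsilon t/2}\le k^{-b-1}$, and then $a_0\ge4$ with $k^{a_0}\ge k^t\Lambda_1$. By Lemma \ref{lem:complete}, we can complete $\Pi(\Lambda_1\mu')$ to $\Pi(k^{a_0}\mu)$ with error at most $k^{-b-1}$. We have mapped the planted and null problems to within $O(k^{-b-1})$ of the two sides of \eqref{eq:cluster}, as required.
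\end{proof}

\subsection{Proof of Theorem \ref{thm:hide}}

Take $a_1$ from Lemma \ref{lem:block} with $b=5$, and then $a_0$ from Lemma \ref{lem:cluster} with $b=6$. Write $U=\Pi(k^{a_0}\mu)$ and $Z=\sum_{j=1}^k\Pi(k^{a_1}\mu_{C_j})$. We compare the consecutive terms of
\begin{equation}
U+[B],\qquad U+Z+[B],\qquad U+Z,\qquad U.
\end{equation}

For the first pair, condition on $B$. Except with negligible probability, all of its columns have at most $\log^2k$ ones. Given $B$, the vectors $C_j=B_j+R_j$ are independent, so the $k$ clusters in $Z$ are independent and can be sampled by a circuit. Adding them one at a time and applying Lemma \ref{lem:cluster} with $z=B_j$ bounds the advantage by $k\cdot k^{-6}$. The same argument, with $[B]$ omitted from the output, handles the last pair.

For the middle pair, merge the lists in \eqref{eq:block}, discard $C$, and add an independent copy of $U$. Lemma \ref{lem:block} bounds the advantage by $k^{-5}$. The total is at most $3k^{-5}+k^{-\omega(1)}\le k^{-4}$. \hfill$\square$

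\section{Converse Results for Efficient Decoders}\label{sec:converse}

\subsection{A General Bound}

Theorem \ref{thm:hide} leads to a converse in terms of the same information density that governs separate decoding. The proof replaces the true instance by an indistinguishable one with many equally valid solutions, a principle familiar from lossy functions in cryptography \cite{PW08}. Restricting attention to items that individually look defective extends the removal of items in negative tests used in \cite{CGHWZ22}.

\begin{thm}\label{thm:general}
{\em (Converse via the information density)}
Suppose that Assumption \ref{as:main} holds, that $\theta<1/a_0$, and that $n=\Theta(k\log k)$. Then every efficient decoder with $|\hat S|\le k^2$ satisfies
\begin{multline}
\PP[\hat S\cap S\ne\emptyset]\\ \le k^{a_0}\,\PP\Big[\imath_1^n(\Xv_1,\Yv)>\log\frac{p}{2k^{a_0}}\Big]+O\Big(\frac1k\Big), \label{eq:general}
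\end{multline}
where item $1$ is taken to be defective.
\end{thm}
\begin{proof}
Condition on $\Yv=\yv$. The defective columns form a block $B^{(0)}$. The other columns are independent of it, and are i.i.d.~with distribution $\mu_\circ=\Ber(\nu/k)^{\otimes n}$. Given a multiset $U$ of columns, consider the following experiment.
\begin{enumerate}
\item Add $\Pi\big((\frac p2\mu_\circ-k^{a_0}\mu)^+\big)$ and the columns of an independent block $B^{(0)}$.
\item Add independent samples from $\mu_\circ$ until there are $p$ columns, and arrange them in a uniformly random order.
\item Run the decoder on this matrix and $\yv$. Accept if $\hat S$ contains the position of a column of $B^{(0)}$.
\end{enumerate}
Since $k^{a_0}=o(p)$ and $a_0\ge4$, the number of columns after step 1 exceeds $p$ with negligible probability in every case considered below.

First take $U=\Pi(k^{a_0}\mu)$. Had the columns outside $B^{(0)}$ after step 1 been exactly $\Pi(\frac p2\mu_\circ)$, step 2 would have produced a true group testing instance. Bayes' rule gives $\log\frac{\mu(x)}{\mu_\circ(x)}=\imath_1^n(x,\yv)$. By Lemma \ref{lem:complete}, the acceptance probability therefore differs from $\PP[\hat S\cap S\ne\emptyset\,|\,\Yv=\yv]$ by at most
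\begin{equation}
k^{a_0}\mu\Big(\Big\{x:\imath_1^n(x,\yv)>\log\frac{p}{2k^{a_0}}\Big\}\Big)+k^{-\omega(1)}. \label{eq:tv}
\end{equation}

Next, add independent blocks $B^{(1)},\dotsc,B^{(k^3)}$ to $U$, one at a time. The experiment is efficient, and blocks can be sampled efficiently. By Theorem \ref{thm:hide}, the acceptance probability changes by at most $k^3\cdot k^{-4}=1/k$ in total.

In the final experiment, the $k^3+1$ blocks are i.i.d.~and enter the decoder's input symmetrically. They occupy disjoint sets of positions, so $\hat S$ meets at most $k^2$ of them. By symmetry, it meets $B^{(0)}$ with probability at most $k^2/(k^3+1)\le1/k$. Combining these bounds and averaging \eqref{eq:tv} over $\yv$ gives \eqref{eq:general}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We show in the appendix that there is a constant $c_2>0$, depending only on $\nu$ and $W$, such that for each fixed $t\in[-1,1]$,
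\begin{equation}
\log\EE\big[e^{t\,\imath_1(X_1,Y)}\big]\le I_1\big(t+c_2t^2+o(1)\big). \label{eq:mgf}
\end{equation}
Set $C_0=2a_0+2c_2+3$, $t=\sqrt\theta$, and $\eta=C_0\sqrt\theta$. The condition $\theta<C_0^{-2}$ ensures that $\eta<1$, $c_2t<1$, and $\theta<1/a_0$.

{\bf Part (i).} A decoder can ignore tests, so we may take $n$ to be the largest integer satisfying \eqref{eq:conv}. Then $n=\Theta(k\log k)$, and Theorem \ref{thm:general} applies. By the Chernoff bound and \eqref{eq:mgf}, the first term in \eqref{eq:general} is at most $p^{E+o(1)}$, where
\begin{align}
E&=a_0\theta(1+t)-t+(1-\eta)(t+c_2t^2)\nonumber\\
&\le(2a_0+c_2-C_0)\,\theta<0.
\end{align}
Hence $\PP[\hat S\cap S\ne\emptyset]\to0$. For the statements about error probabilities, replace any output with more than $k^2$ items by the empty set. An output with at most $k^2-k$ false positives and fewer than $k$ false negatives is unchanged, and it intersects $S$.

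{\bf Part (ii).} By \cite[Thm.~1]{SC18}, separate decoding satisfies
\begin{equation}
\pe\le k\,\PP[\imath_1^n(\Xv_1,\Yv)\le\gamma]+(p-k)e^{-\gamma}.
\end{equation}
With $\gamma=(1+\theta)\log p$, the second term vanishes. Applying \eqref{eq:mgf} at $-t$ bounds the first term by $p^{E'+o(1)}$, where
\begin{align}
E'&=\theta+t(1+\theta)-(1+\eta)(t-c_2t^2)\nonumber\\
&\le(2+2c_2-C_0)\,\theta<0.
\end{align}
This completes the proof. \hfill$\square$

\subsection{Applications to Specific Models}

\noindent{\bf\underline{Noiseless model}:} Here \eqref{eq:c1} gives $c_1=-\nu\log(1-e^{-\nu})$. The maximum over $\nu$ is $(\log2)^2$, attained at $\nu=\log2$. Theorem \ref{thm:main} yields the following.

\begin{cor}
{\em (Noiseless model)}
Under Assumption \ref{as:main}, for all $\nu,\eta>0$ there is $\theta_0>0$ such that, for $\theta<\theta_0$, every efficient decoder has $\pe\to1$ under Bernoulli testing whenever
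\begin{equation}
n\le\frac{k\log\frac pk}{(\log2)^2}(1-\eta).
\end{equation}
\end{cor}

\noindent{\bf\underline{Symmetric noise model}:} Here $c_1=\nu D_2(\rho\|\rho\star e^{-\nu})$, where $D_2$ is the binary KL divergence and $a\star b=a(1-b)+b(1-a)$.

\begin{cor}
{\em (Symmetric noise model)}
Under Assumption \ref{as:main}, for all $\rho\in(0,\frac12)$ and $\nu,\eta>0$ there is $\theta_0>0$ such that, for $\theta<\theta_0$, every efficient decoder has $\pe\to1$ under Bernoulli testing whenever
\begin{equation}
n\le\frac{k\log\frac pk}{\nu D_2(\rho\|\rho\star e^{-\nu})}(1-\eta).
\end{equation}
\end{cor}

For $\nu=\log2$, the denominator equals $(\log2)(\log2-H_2(\rho))$. Comparing with the limits in Section \ref{sec:related}, we find that under Assumption \ref{as:main}, efficient decoding costs a factor of exactly $1/\log2$ in both models for this $\nu$ as $\theta\to0$.

\medskip
\noindent{\bf\underline{Other noise models}:} The proof uses no monotonicity or symmetry of $W$. It applies to one-sided noise, dilution, tests with a fixed threshold, and quantized counts, in each case with the threshold $\frac{k\log p}{\nu D(w_1\|w_0)}$ as $\theta\to0$.

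\section{Evidence for the Assumption}\label{sec:evidence}

A common way to assess a hardness conjecture is to bound the power of low-degree tests \cite{KWB19}. We do so for a class that contains all polynomials of degree $M^{\Omega(1)}$ in the list entries. Given the scopes, let $\EE_1$ denote expectation under the planted list CSP of Section \ref{sec:assump}. Let $\EE_0$ and $\mathrm{Var}_0$ refer to the same model with no entries overwritten. Call a function \emph{$s$-local} if it is a sum of arbitrary functions that each depend on at most $s$ of the lists.

\begin{thm}\label{thm:lowdeg}
{\em (Local tests fail)}
Let $\alpha\in(\frac12,1)$ and $\zeta=\alpha-\frac12$. Let $F=K=M^a$ and $Q=M^c$, where $c>a(1+q)$ and $q=(a+1)/\zeta$. With probability $1-o(1)$ over the scopes, all $M^\zeta$-local functions $g$ satisfy
\begin{equation}
|\EE_1[g]-\EE_0[g]|\le o(1)\sqrt{\mathrm{Var}_0[g]}.
\end{equation}
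\end{thm}
\begin{proof}
For a set $J$ of constraints, let $d_t$ be the number of their scopes that contain variable $t$, and let $\rep(J)=\sum_t(d_t-1)^+$. Put $u=M^\zeta$, and suppose that $|J|=s\le u$. The $d_t$ are independent $\Bin(s,M^{-\alpha})$ variables and $usM^{-\alpha}\le1$, so
\begin{equation}
\EE\big[u^{\rep(J)}\big]\le\big(1+us^2M^{-2\alpha}\big)^M\le e^s.
\end{equation}
By Markov's inequality and a union bound, $\rep(J)\le q|J|$ for all such $J$, except with probability $\sum_{s\ge1}(eKu^{-q})^s=O(1/M)$. Fix scopes with this property.

The likelihood ratio of the two models is
\begin{equation}
\EE_\sigma\prod_{j=1}^K\bigg(1+\frac1Q\sum_{e}\sum_{\xi\in\ZZ_F^{A_j}\setminus\{0\}}\chi_\xi(e-\sigma_{A_j})\bigg),
\end{equation}
where $e$ runs over the $Q$ entries of list $j$ and the $\chi_\xi$ are the characters of $\ZZ_F^{A_j}$. Expand the product, and let $G_J$ be the term in which the non-constant factors are those indexed by $J$. Under $\EE_0$, these terms are orthogonal, and $G_J$ is orthogonal to every function that ignores one of the lists in $J$.

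Averaging over $\sigma$ retains only the choices $(\xi_j)_{j\in J}$ whose sum is zero, and there are at most $F^{\rep(J)}$ of these. Distinct choices of entries and characters are orthonormal, so $\EE_0|G_J|^2\le Q^{-|J|}F^{\rep(J)}$. It follows that
\begin{equation}
\sum_{1\le|J|\le M^\zeta}\EE_0|G_J|^2\le\sum_{s\ge1}\Big(\frac{KF^q}{Q}\Big)^s=o(1),
\end{equation}
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

Theorem \ref{thm:lowdeg} is evidence for Assumption \ref{as:main}, and not a proof of it.

\section{Conclusion}

Assuming that the planted list CSP is hard, we have shown that the single-item mutual information determines the computational threshold of Bernoulli group testing as $\theta\to0$, for every fixed noise model with $w_1\ne w_0$. The sharp constant comes from an assumption with polynomial slack. This is possible because a constant-factor shortfall in the number of tests leaves polynomially many items that individually look defective.

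Two questions remain open. The first is whether Assumption \ref{as:main} can be replaced by the planted clique conjecture or another established one. The second concerns larger $\theta$. For partial recovery, separate decoding needs about $\frac{\log(p/k)}{I_1}$ tests at every $\theta\in(0,1)$ in the models studied in \cite{SC18}. Our method gives a matching converse only in the limit $\theta\to0$, because it uses $k^{a_0}$ decoys.

\appendix[The Single-Item Information Density]

We prove \eqref{eq:c1} and \eqref{eq:mgf}. Let $\pi(y)=\PP[X_1=1|Y=y]$. By Bayes' rule,
\begin{equation}
e^{\imath_1(1,y)}=\frac{k\pi(y)}{\nu},\qquad e^{\imath_1(0,y)}=1+\frac\nu k-\pi(y)+O(k^{-2}).
\end{equation}
Since $\sum_yP_Y(y)\pi(y)=\nu/k$, the event $X_1=0$ contributes $O(k^{-2})$ to both $\EE[\imath_1]$ and $\EE[e^{t\imath_1}-1]$. The event $X_1=1$ has probability $\nu/k$. Given this event, the distribution of $Y$ converges to $w_1$ and is supported on $\{y:w_1(y)>0\}$. Moreover, $e^{\imath_1(1,y)}\to w_1(y)/w_0(y)$ by \eqref{eq:pi}. This gives \eqref{eq:c1}, and also
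\begin{multline}
k\,\EE\big[e^{t\imath_1}-1\big]\to\psi(t)\\ :=\nu\sum_{y:w_1(y)>0}w_1(y)\bigg(\Big(\frac{w_1(y)}{w_0(y)}\Big)^t-1\bigg).
\end{multline}
The function $\psi$ is smooth, with $\psi(0)=0$ and $\psi'(0)=c_1>0$. Hence $\psi(t)\le c_1(t+c_2t^2)$ on $[-1,1]$ for some $c_2>0$. The inequality $\log x\le x-1$ and \eqref{eq:c1} now give \eqref{eq:mgf}.

\begin{thebibliography}{99}

\bibitem{AJS19} M. Aldridge, O. Johnson, and J. Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, 2019.

\bibitem{MM80} M. B. Malyutov and P. S. Mateev, ``Screening designs for non-symmetric response function,'' \emph{Mat. Zametki}, 1980.

\bibitem{SC18} J. Scarlett and V. Cevher, ``Near-optimal noisy group testing via separate decoding of items,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~12, 2018, arXiv:1710.08704.

\bibitem{Gol00} O. Goldreich, ``Candidate one-way functions based on expander graphs,'' ECCC TR00-090, 2000.

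\bibitem{FPV18} V. Feldman, W. Perkins, and S. Vempala, ``On the complexity of random satisfiability problems with planted solutions,'' \emph{SIAM J. Comput.}, vol.~47, 2018.

\bibitem{ABW10} B. Applebaum, B. Barak, and A. Wigderson, ``Public-key cryptography from different assumptions,'' in \emph{Proc. STOC}, 2010.

\bibitem{CDM17} E. Chlamt\'a\v{c}, M. Dinitz, and Y. Makarychev, ``Minimizing the union: Tight approximations for small set bipartite vertex expansion,'' in \emph{Proc. SODA}, 2017.

\bibitem{SC16} J. Scarlett and V. Cevher, ``Phase transitions in group testing,'' in \emph{Proc. SODA}, 2016.

\bibitem{CGHL21} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, ``Optimal group testing,'' \emph{Combin. Probab. Comput.}, vol.~30, 2021.

\bibitem{IZ21} F. Iliopoulos and I. Zadik, ``Group testing and local search: Is there a computational-statistical gap?'' in \emph{Proc. COLT}, 2021.

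\bibitem{LZ24} M. Lovig and I. Zadik, ``On the MCMC performance in Bernoulli group testing and the random max-set cover problem,'' arXiv preprint, 2024.

\bibitem{CGHWZ22} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein, and I. Zadik, ``Statistical and computational phase transitions in group testing,'' in \emph{Proc. COLT}, 2022.

\bibitem{BR13} Q. Berthet and P. Rigollet, ``Computational lower bounds for sparse PCA,'' 2013, arXiv:1304.0828.

\bibitem{BBH18} M. Brennan, G. Bresler, and W. Huleihel, ``Reducibility and computational lower bounds for problems with planted sparse structure,'' in \emph{Proc. COLT}, 2018, arXiv:1806.07508.

\bibitem{BB20} M. Brennan and G. Bresler, ``Reducibility and statistical-computational gaps from secret leakage,'' in \emph{Proc. COLT}, 2020, arXiv:2005.08099.

\bibitem{KKMR24} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, ``Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps,'' 2024, arXiv:2402.15409.

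\bibitem{BDT24} R.-D. Buhai, J. Ding, and S. Tiegel, ``Computational-statistical gaps for improper learning in sparse linear regression,'' 2024, arXiv:2402.14103.

\bibitem{Reg09} O. Regev, ``On lattices, learning with errors, random linear codes, and cryptography,'' \emph{J. ACM}, vol.~56, 2009.

\bibitem{PW08} C. Peikert and B. Waters, ``Lossy trapdoor functions and their applications,'' in \emph{Proc. STOC}, 2008.

\bibitem{KWB19} D. Kunisky, A. S. Wein, and A. S. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' 2019, arXiv:1907.11636.

\end{thebibliography}

\end{document}
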